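# Collaborative Shifts: Tight Bounds on the Communication Cost of Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed gradient methods converge linearly on heterogeneous data because each worker compresses the difference between its gradient and a shift. The ideal shifts are the local gradients at the optimum. Existing methods learn them one worker at a time, at a cost of order $nd\log(1/\varepsilon)$ bits for $n$ workers in dimension $d$. We show that learning the shifts jointly can be far cheaper, and we determine what it costs. Any matrix denoiser yields a shift rule, and its risk bounds the number of bits sent. With a Bayesian denoiser, the workers find the optimal shifts for a constant multiple of what an oracle would pay to describe them. With singular value thresholding and $n\le d$, the cost is $O(d\log\det(I+\Sigma^\star/(\mu\varepsilon)))$ bits, where $\Sigma^\star$ is the covariance of the optimal shifts and $\mu$ is the strong convexity constant. This method does not need to know $\Sigma^\star$, and it uses as many rounds as uncompressed accelerated gradient descent. Finally, we prove that for every spectrum of $\Sigma^\star$ this term is optimal up to an absolute constant, among all interactive protocols.

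## 1 INTRODUCTION

A server and $n$ workers want to solve

$$
\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big]. \tag{$\star$}
$$

Only worker $i$ has access to $f_i$. Each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex with minimizer $x^\star$, and $\kappa:=L/\mu$. We count the bits that the workers upload before the server can output $\hat x$ with $\mathbf E f(\hat x)-f(x^\star)\le\varepsilon$.

**Compression and shifts.** An unbiased compressor with relative variance $\omega$ needs about $d/(1+\omega)$ bits per message. Applying it to raw gradients gives DCGD (Khirirat et al., 2018), whose noise does not vanish at $x^\star$. DIANA (Mishchenko et al., 2019) compresses $\nabla f_i(x)-h_i$ instead. Shulgin and Richtárik (2022) organized such methods around the choice of the *shifts* $h_i$. They showed that the *optimal shifts* $h_i^\star:=\nabla f_i(x^\star)$ give an idealized method, DCGD-STAR, which needs $\tilde O(\kappa(1+\omega/n))$ iterations. They then posed the task of learning these shifts with little communication.

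**The cost of learning the shifts.** Their two solutions, DIANA and Rand-DIANA, add $\omega$ to the iteration count. The same term appears in accelerated and bidirectional methods (Li et al., 2020; He et al., 2023; Tyurin and Richtárik, 2023). It amounts to one full vector from every worker each time the error is halved.

In the worst case this cost is unavoidable (Korhonen and Alistarh, 2021; He et al., 2023). However, the existing rules pay it even when the optimal shifts are very simple, because each worker's shift is built from that worker's messages alone. Let $H^\star\in\mathbb R^{n\times d}$ have rows $h_i^\star$, and put

$$
\Sigma^\star:=\frac1n\sum_{i=1}^n h_i^\star (h_i^\star)^\top,\qquad \zeta^2:=\operatorname{tr}\Sigma^\star .
$$

For example, if every $f_i$ is a mixture of the same $r$ losses, then $H^\star$ has rank at most $r$, however large $n$ and $\zeta$ are. We ask which property of $H^\star$ determines the cost of heterogeneity.

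**Table 1.** Total uplink bits divided by $d$, for $n\le d$, up to constants. Here $\ell=\log(\Delta/\varepsilon)$, where $\Delta$ measures the initial error. Earlier iteration bounds are converted to bits with $\omega\asymp n$. The set $\mathcal N$ is a net of any known class that contains $H^\star$.

| Method | Bits$/d$ | Source |
|---|---|---|
| DCGD, decreasing steps | $\kappa\ell+\zeta^2/(\mu\varepsilon)$ | standard |
| DIANA, Rand-DIANA | $\kappa\ell+n\ell$ | Mishchenko et al. (2019); Shulgin and Richtárik (2022) |
| ADIANA | $\sqrt{n\kappa}\,\ell+n\ell$ | Li et al. (2020); He et al. (2023) |
| DCGD-STAR (is given $H^\star$) | $\kappa\ell$ | Shulgin and Richtárik (2022) |
| **Bayes-SHIFT** | $\kappa\ell+\frac1d\log\lvert\mathcal N\rvert$ | Theorem 2 |
| **Spectral-SHIFT** | $\kappa\ell+\log\det\big(I+\frac{\Sigma^\star}{\mu\varepsilon}\big)$ | Theorem 4 |
| **Lower bound, any protocol** | $\ell+\log\det\big(I+\frac{\Sigma^\star}{\mu\varepsilon}\big)$ | Theorem 5 |

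**Structure across workers.** Several mean estimation schemes benefit when the workers' vectors are close or positively correlated (Davies et al., 2021; Jhunjhunwala et al., 2021; Vardhan and Mazumdar, 2026). Our bounds allow the vectors to be far apart. Low-rank compressors (Vogels et al., 2019) exploit the shape of a single gradient, whereas our matrix has one row per worker.

**Source coding and denoising.** For Gaussian sources with known covariance, a log-determinant is the classical Berger–Tung sum rate. Yang et al. (2023) applied this theory to a round of model aggregation. In our setting $H^\star$ is deterministic, its covariance is unknown, and no worker knows even its own row in advance.

We borrow three further ideas:

- The link between denoising risk and measurement cost comes from Guo et al. (2005) and Metzler et al. (2016).
- Successive refinement with one-bit measurements appears in Baraniuk et al. (2017).
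- Our lower bound adapts the entropy power arguments of Oohama (1998) and Tavildar et al. (2010) to interactive optimization protocols.

**Summary of contributions.** Table 1 compares the bounds.

**1. Shift rules are denoisers.** The messages of a shifted method add up to a noisy copy of $H^\star$. Any denoiser of this copy can supply the next shifts, and its risk controls the communication (Theorem 1).

**2. The oracle can be replaced at the cost of its description.** For any prior on $H^\star$, a Bayesian rule pays a constant times the lossy description length of $H^\star$ (Theorem 2). For every distribution over problems, a suitable prior makes this rule optimal among all shift rules (Theorem 3).

**3. A tight log-determinant law.** An efficient rule that needs no prior achieves the log-determinant bound (Theorem 4), and no protocol improves that term (Theorem 5). To our knowledge, this is the first linear convergence guarantee outside the interpolation regime in which the average worker can upload $o(d)$ bits over the whole run.

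## 2 GENERAL FRAMEWORK

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. The letters $C,c$ denote positive absolute constants. The matrix $G(x)\in\mathbb R^{n\times d}$ has rows $\nabla f_i(x)$, so $H^\star=G(x^\star)$.

### 2.1 Communication Model

**Definition 1 (Protocol).** The workers send bits one after another. The transcript so far and the shared randomness determine who speaks next, when to stop, and what to output. Each bit may depend arbitrarily on the speaker's function, its private coins, the shared randomness and the transcript. The *cost* is the expected number of bits sent.

Messages from the server are functions of the transcript and the shared randomness, so they are free, as in Shulgin and Richtárik (2022). Local computation is unrestricted.

### 2.2 Compression at a Given Resolution

It is common to fix the message length and let the error depend on the input. We fix the error and let the length depend on the input. The construction uses the one-bit Gaussian measurements of Plan and Vershynin (2013).

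**Definition 2 (Sign compressor).** Fix a resolution $v>0$ and shared independent vectors $a_1,a_2,\ldots\sim\mathcal N(0,I_d)$. For an input $r\ne0$ let

$$
b=\lceil 2\pi\|r\|^2/v\rceil,\qquad \theta=\|r\|\sqrt{2\pi/(vb)}\le1 .
$$

Draw independent private signs $\xi_j$ with mean $\theta$, and put $s_j=\xi_j\operatorname{sign}\langle a_j,r\rangle$. The message consists of $b$ in unary followed by $s_1,\dots,s_b$. It is decoded as

$$
\mathcal Q_v(r)=\sqrt{\frac{v}{4b}}\;\sum_{j=1}^b s_ja_j .
$$

For $r=0$ take $b=0$ and $\mathcal Q_v(0)=0$.

**Lemma 1.** *The message has between $\|r\|^2/v$ and $3+13\|r\|^2/v$ bits. Moreover, $\mathbf E\,\mathcal Q_v(r)=r$ and*

$$
\mathbf E\exp\langle p,\mathcal Q_v(r)-r\rangle\le\exp(v\|p\|^2/2)\qquad\text{for all }p\in\mathbb R^d .
$$

*In particular, $\mathbf E\|\mathcal Q_v(r)-r\|^2\le dv$.*

This is the usual trade-off $\omega\asymp d/b$. A better shift now gives a shorter message at the same accuracy.

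### 2.3 The Meta-Algorithm

The method is Nesterov's accelerated gradient descent with shifted compression. The shifts stay fixed during an epoch, and the resolution is halved between epochs. Given $\Delta\ge2\varepsilon$, set

$$
\alpha=\kappa^{-1/2},\qquad T=\lceil2\sqrt\kappa\rceil,\qquad K=\lceil\log_2(\Delta/\varepsilon)\rceil,\qquad v_k=\frac{n\mu\Delta}{12d}\,2^{-k}.
$$

**Algorithm 1: Accelerated compressed descent with collaborative shifts**

1. Set $x=z=x^0$ and $H^0=0$. The rows of $H^k$ are denoted by $h_i^k$.
2. For each epoch $k=0,\dots,K-1$:
   - Send $h_i^k$ to worker $i$.
   - For each round $t=1,\dots,T$:
     - Broadcast $y=(x+\alpha z)/(1+\alpha)$.
     - Worker $i$ sends $m_i=\mathcal Q_{Tv_k}(\nabla f_i(y)-h_i^k)$, using fresh independent randomness.
     - Let $M_t$ have rows $h_i^k+m_i$, and let $g$ be the mean of these rows.
     - Set $x\leftarrow y-g/L$ and $z\leftarrow(1-\alpha)z+\alpha y-(\alpha/\mu)g$.
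   - Form $Y^k=\frac1T\sum_{t=1}^T M_t$.
   - **Update all shifts jointly:** $H^{k+1}=\mathcal S(Y^k,v_k)$.
3. Output $\hat x=x$.

It remains to specify the shift rule $\mathcal S$. It runs on the server and needs no extra uplink messages.

## 3 CHOOSING THE SHIFTS

Table 2 lists the rules that we consider. The first three reproduce the bit counts of known methods.

**Table 2.** Shift rules and the bits that they add to the cost of the oracle rule, for $n\le d$.

| Analogue or name | $\mathcal S(Y,v)$ | Added bits |
|---|---|---|
| DCGD-STAR | $H^\star$ | none |
| DCGD | $0$ | $d\zeta^2/(\mu\varepsilon)$ |
| DIANA | $Y$ | $ndK$ |
| Bayes-SHIFT | posterior mean (2) | description length of $H^\star$ |
| Spectral-SHIFT | singular value thresholding (3) | $d\log\det(I+\Sigma^\star/(\mu\varepsilon))$ |

**Assumption 1 (Regularity).** Each $f_i$ is convex and $L$-smooth on $\mathbb R^d$, and $f$ is $\mu$-strongly convex.

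**Assumption 2 (Initialization).** The parameter $\Delta$ satisfies

$$
f(x^0)-f(x^\star)+\tfrac\mu2\|x^0-x^\star\|^2+\zeta^2/L\le\Delta .
$$

We assume no similarity between the $f_i$, and no structure of $G(x)$ away from $x^\star$. Define

$$
B_\star:=(n\sqrt\kappa+d\kappa)K,\qquad \eta:=\frac{d}{n\mu\varepsilon}.
$$

For $n\le d$ we have $B_\star=O(d\kappa\log(\Delta/\varepsilon))$, which is the cost of DCGD-STAR.

**Theorem 1 (Any shift rule).** *Let Assumptions 1 and 2 hold, and let each $H^k$ be determined before epoch $k$ starts. Then Algorithm 1 uses $KT=O(\sqrt\kappa\log(\Delta/\varepsilon))$ rounds and guarantees $\mathbf Ef(\hat x)-f(x^\star)\le\varepsilon$. Its cost is at most*

$$
C\Big(B_\star+\sum_{k=0}^{K-2}\frac{\mathbf E\|H^{k+1}-H^\star\|^2}{v_k}\Big).
$$

*Furthermore, $Y^k=H^\star+D+\Xi$, where $\mathbf E\,\Xi=0$ and, for every fixed matrix $U$,*

$$
\mathbf E\|D\|^2\le144\,d\kappa\, v_k,\qquad \mathbf E\exp\langle U,\Xi\rangle\le\exp(v_k\|U\|^2/2). \tag{1}
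$$

Thus the server sees $H^\star$ in sub-Gaussian noise of level $v_k$, plus a small drift $D$. The next epoch costs the denoising risk divided by the noise level. The identity rule has risk of order $ndv_k$, which explains the $nd$ term of DIANA.

### 3.1 Shifts from a Prior

Let $P$ be any probability measure on $\mathbb R^{n\times d}$. The rule Bayes-SHIFT is

$$
\mathcal S(Y,v)=\frac{\int A\,e^{-\|Y-A\|^2/(8v)}\,dP(A)}{\int e^{-\|Y-A\|^2/(8v)}\,dP(A)} . \tag{2}
$$

Its cost depends on how much mass $P$ puts near $H^\star$. We measure this by

$$
F(t):=-\log\int e^{-t\|A-H^\star\|^2}\,dP(A).
$$

**Theorem 2 (Bayes-SHIFT).** *Under Assumptions 1 and 2, Algorithm 1 with rule (2) has cost at most $C(B_\star+F(\eta))$.*

The theorem holds for each fixed problem. The matrix $H^\star$ need not be drawn from $P$.

Take any prefix code for matrices, with lengths $\operatorname{len}(A)$, and choose $P(A)\ge2^{-\operatorname{len}(A)}$. The cost is then at most

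$$
C\Big(B_\star+\min_A\big\{\operatorname{len}(A)+\eta\|A-H^\star\|^2\big\}\Big).
$$

So if an oracle could describe good shifts in $\operatorname{len}(A)$ bits, the workers can do without the oracle for $O(\operatorname{len}(A))$ bits. This cost is paid only once, although there are $K$ epochs.

In particular, suppose that $H^\star$ lies in a known class, and that a finite set $\mathcal N$ approximates each member of the class to squared distance $nL\varepsilon$. The uniform prior on $\mathcal N$ gives cost $O(B_\star+\log|\mathcal N|)$.

No other shift rule does substantially better. For a random problem, define the rate–distortion value

$$
R:=\inf_A\big\{I(H^\star;A)+\eta\,\mathbf E\|A-H^\star\|^2\big\},
$$

where the infimum is over random matrices $A$ jointly distributed with $H^\star$.

**Theorem 3 (Optimality among shift rules).** *Fix any distribution over problems that satisfy Assumptions 1 and 2 with common $L,\mu,\Delta$. For some prior $P$, Bayes-SHIFT has average cost at most $C(B_\star+R)$. Conversely, if the shifts in Algorithm 1 are any functions of the past messages and the shared randomness, then its average cost is at least $cR-Cd\kappa$.*

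### 3.2 Spectral Shifts

Rule (2) requires a prior and may be expensive to compute. The next rule has neither drawback. If $Y=\sum_j\sigma_jp_jq_j^\top$ is a singular value decomposition, Spectral-SHIFT sets

$$
\mathcal S(Y,v)=\sum_j(\sigma_j-\tau)_+\,p_jq_j^\top,\qquad \tau=6\sqrt{(n+d)v}. \tag{3}
$$

This estimator is standard in matrix recovery (Cai et al., 2010; Koltchinskii et al., 2011). It requires one decomposition per epoch.

**Theorem 4 (Spectral-SHIFT).** *Under Assumptions 1 and 2, Algorithm 1 with rule (3) has cost at most*

$$
C\Big(B_\star+(n+d)\log\det\Big(I+\frac{d}{n+d}\cdot\frac{\Sigma^\star}{\mu\varepsilon}\Big)\Big).
$$

*For $n\le d$, the cost is therefore at most*

$$
\boxed{\,Cd\Big(\kappa\log\frac\Delta\varepsilon+\log\det\Big(I+\frac{\Sigma^\star}{\mu\varepsilon}\Big)\Big).}
$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma^\star$, and let $n\le d$. The same algorithm, with the same parameters, covers the following cases.

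- **Rank $r$.** We have $1+\frac{\lambda_j}{\mu\varepsilon}\le\frac\Delta\varepsilon\big(1+\frac{\lambda_j}{\mu\Delta}\big)$ and $\zeta^2\le L\Delta$. Hence the log-determinant is at most $r\log(\Delta/\varepsilon)+\kappa$. The average worker uploads $O\big(d\,\frac{\kappa+r}{n}\log\frac\Delta\varepsilon\big)$ bits in total.
- **Power law.** Suppose that $\lambda_j\le\lambda_1j^{-a}$ with $a>1$. Comparing the sum with an integral bounds the log-determinant by $C_a(\lambda_1/(\mu\varepsilon))^{1/a}$. DCGD pays order $1/\varepsilon$ instead.
- **No structure.** The log-determinant is always at most $\zeta^2/(\mu\varepsilon)$, and the rank is at most $n$. So the bound is never worse than those of DCGD and DIANA. For $n\ge\kappa$ it is also never worse than that of ADIANA, and it can be smaller by a factor of order $n/\kappa$.

### 3.3 A Matching Lower Bound

Theorem 3 concerns Algorithm 1 only. The next result applies to all protocols of Definition 1, whether or not they use shifts, gradients or unbiased messages. The rows of $H^\star$ sum to zero, so $\Sigma^\star$ has at most $n-1$ nonzero eigenvalues.

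**Theorem 5 (Lower bound).** *There are absolute constants $C_0,c>0$ such that the following holds. Let $n\le d$, $L\ge2\mu$ and $\lambda_1\ge\dots\ge\lambda_{n-1}\ge0$. Suppose that*

$$
\Delta\ge\frac2\mu\sum_j\lambda_j,\qquad C_0\le\frac\Delta\varepsilon\le e^{d/16}.
$$

*Consider all problems that satisfy Assumptions 1 and 2 with $x^0=0$ and in which, for every $j$, the $j$-th eigenvalue of $\Sigma^\star$ is at most $\lambda_j$. If a protocol has cost at most $B$ and expected suboptimality at most $\varepsilon$ on each of them, then*

$$
B\ge c\,d\Big(\log\frac\Delta\varepsilon+\sum_{j=1}^{n-1}\log\Big(1+\frac{\lambda_j}{\mu\varepsilon}\Big)\Big).
$$

Thus the heterogeneity term of Theorem 4 is tight for every spectrum, with no logarithmic gap. This remains true for protocols that are told the spectrum. The whole bound is tight whenever the heterogeneity term dominates, and also whenever $\kappa=O(1)$.

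The hard instances place the workers at the leaves of a binary tree of nested clusters. The levels of the tree reproduce the dyadic blocks of the spectrum. The proof shows that an accurate answer at the root forces the transcript to carry information about every level.

## 4 LIMITATIONS

We do not prove that the factor $\kappa$ in $B_\star$ is necessary. For $n<\kappa$, ADIANA has a smaller bound, and learning the shifts is then not the bottleneck. For $n>d$ we give only upper bounds. Theorem 5 is a worst case over problems with a given spectral bound, so particular matrices $H^\star$ can be cheaper. We bound the total uplink traffic, and message lengths may differ between workers. The server stores an $n\times d$ matrix. We report no experiments.

---

# Supplementary Material

## A BASIC FACTS

**Smoothness and convexity** (Nesterov, 2018). Under Assumption 1,

$$
\|G(x)-H^\star\|^2\le2nL\,(f(x)-f(x^\star)). \tag{4}
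$$

**Gibbs inequality.** For probability measures $P,Q$ and a function $\varphi\ge0$,

$$
-\log\int e^{-\varphi}\,dP\le \mathrm{KL}(Q\,\|\,P)+\int\varphi\,dQ. \tag{5}
$$

**Thresholding** (Cai et al., 2010). The map (3) is the proximal operator of $\tau$ times the nuclear norm. It is therefore 1-Lipschitz in the Frobenius norm.

**Random matrices** (Vershynin, 2018). There is a set of at most $9^{n+d}$ pairs of unit vectors $(p,q)$ such that $\|A\|_{\rm op}\le2\max_{(p,q)} p^\top Aq$ for all $A\in\mathbb R^{n\times d}$. If $Z\in\mathbb R^{N\times d}$ has independent standard Gaussian entries and $N\le d$, then $\Pr(\|Z\|_{\rm op}>3\sqrt d)\le e^{-d/2}$.

**Entropy power** (El Gamal and Kim, 2011). For a random vector $U\in\mathbb R^d$ with finite conditional differential entropy $h(U\mid W)$, put

$$
\mathcal P(U\mid W):=\frac{d}{2\pi e}\,e^{2h(U\mid W)/d}.
$$

This equals $s$ if $U$ is conditionally Gaussian with covariance $(s/d)I$. For any estimator $\hat U(W)$ we have $\mathcal P(U\mid W)\le\mathbf E\|U-\hat U(W)\|^2$. If $U$ and $V$ are independent given $W$, then

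$$
\mathcal P(U+V\mid W)\ge\mathcal P(U\mid W)+\mathcal P(V\mid W). \tag{6}
$$

## B PROOFS

### B.1 Proof of Lemma 1

The message has $2b+1$ bits, which gives both bounds on its length. The case $r=0$ is trivial, so let $u=r/\|r\|$.

Write $a_j=Z_ju+a_j^\perp$ with $a_j^\perp\perp u$, and set $W_j=\xi_j|Z_j|$. Then

$$
s_ja_j=W_ju+s_ja_j^\perp .
$$

Given $(\xi_j,Z_j)$, the second term is a standard Gaussian vector in $u^\perp$. It is therefore independent of $W_j$. Since $\mathbf EW_j=\theta\sqrt{2/\pi}$,

$$
\mathbf E\,\mathcal Q_v(r)=\tfrac12\sqrt{vb}\;\theta\sqrt{2/\pi}\;u=r .
$$

Let $W'$ be an independent copy of $W_1$. By Jensen's inequality, the symmetry of $W_1-W'$ and the convexity of $\cosh$,

$$
\mathbf Ee^{t(W_1-\mathbf EW_1)}\le\mathbf E\cosh\big(t(W_1-W')\big)\le\mathbf E\cosh(2tW_1)=e^{2t^2}.
$$

Hence $\mathbf E\exp\langle p,s_ja_j-\mathbf E\,s_ja_j\rangle\le e^{2\|p\|^2}$ for every $p$. Apply this with $\sqrt{v/(4b)}\,p$ in place of $p$, and multiply over the $b$ independent terms. This proves the sub-Gaussian bound. Expanding that bound at $p=0$ shows that each coordinate has variance at most $v$. ∎

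### B.2 Proof of Theorem 1

Let $\Delta_k=2^{-k}\Delta$ and

$$
\Phi=f(x)-f(x^\star)+\tfrac\mu2\|z-x^\star\|^2 .
$$

**1) One round.** We use the standard potential argument for Nesterov's method. Condition on the past, and write $\nabla=\nabla f(y)$. By Lemma 1 and independence across workers, $\mathbf Eg=\nabla$. Since $T\le3\sqrt\kappa$,

$$
\sigma^2:=\mathbf E\|g-\nabla\|^2\le\frac{dTv_k}{n}\le\frac{\alpha L\Delta_k}{4}.
$$

Put $w=(1-\alpha)z+\alpha y$, and mark updated quantities by $+$. Smoothness and $\alpha^2=\mu/L$ give

$$
\begin{aligned}
\mathbf Ef(x^+)&\le f(y)-\frac{\|\nabla\|^2}{2L}+\frac{\sigma^2}{2L},\\
\frac\mu2\mathbf E\|z^+-x^\star\|^2&=\frac\mu2\|w-x^\star\|^2-\alpha\langle\nabla,w-x^\star\rangle+\frac{\|\nabla\|^2+\sigma^2}{2L}.
\end{aligned}
$$

The definition of $y$ gives $\alpha(z-y)=y-x$. Therefore

$$
\begin{aligned}
-\alpha\langle\nabla,w-x^\star\rangle&=\alpha\langle\nabla,x^\star-y\rangle+(1-\alpha)\langle\nabla,x-y\rangle\\
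&\le\alpha f(x^\star)+(1-\alpha)f(x)-f(y)-\frac{\alpha\mu}2\|y-x^\star\|^2 .
\end{aligned}
$$

Also, $\|w-x^\star\|^2\le(1-\alpha)\|z-x^\star\|^2+\alpha\|y-x^\star\|^2$. Adding these bounds yields

$$
\mathbf E\Phi^+\le(1-\alpha)\Phi+\sigma^2/L\le(1-\alpha)\Phi+\alpha\Delta_k/4 .
$$

**2) Convergence.** Suppose that $\mathbf E\Phi\le\Delta_k$ at the start of epoch $k$. Then the same bound holds throughout the epoch. At its end,

$$
\mathbf E\Phi\le(e^{-2}+\tfrac14)\Delta_k\le\Delta_{k+1}.
$$

Assumption 2 starts the induction, and $\Delta_K\le\varepsilon$.

**3) Gradient drift.** Strong convexity gives $\|y-x\|^2\le\alpha^2\|z-x\|^2\le4\Phi/L$. By (4),

$$
\|G(y)-H^\star\|^2\le2\|G(x)-H^\star\|^2+2nL^2\|y-x\|^2\le12nL\Phi .
$$

Hence the query points $y_1,\dots,y_T$ of epoch $k$ satisfy

$$
\mathbf E\|G(y_t)-H^\star\|^2\le12nL\Delta_k=144\,d\kappa\,v_k. \tag{7}
$$

**4) Bits.** By Lemma 1 and (7), the expected cost of epoch $k$ is at most

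$$
3nT+\frac{13}{Tv_k}\sum_{t=1}^T\mathbf E\|G(y_t)-H^k\|^2\le3nT+26\Big(144\,d\kappa+\frac{\mathbf E\|H^k-H^\star\|^2}{v_k}\Big).
$$

For $k=0$ we have $\|H^0-H^\star\|^2=n\zeta^2\le12\,d\kappa\,v_0$. Summing over $k$ and using $v_{k+1}=v_k/2$ proves the cost bound.

**5) The noisy copy.** Put

$$
D=\frac1T\sum_{t}\big(G(y_t)-H^\star\big),\qquad \Xi=\frac1T\sum_t\big(M_t-G(y_t)\big).
$$

The bound on $D$ follows from (7) and convexity. Given the past, $M_t-G(y_t)$ has mean zero and independent rows. By Lemma 1, the conditional expectation of $\exp\langle U/T,M_t-G(y_t)\rangle$ is at most $\exp(v_k\|U\|^2/(2T))$. Iterating over $t$ proves (1). ∎

For later use, note that $\varepsilon<\Delta_{K-1}\le2\varepsilon$. Equivalently,

$$
6\eta\le1/v_{K-1}<12\eta. \tag{8}
$$

### B.3 Proof of Theorem 2 (Bayes-SHIFT)

We bound the risk in each epoch by an increment of $F$, following the localization idea of Catoni (2007).

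**1) One epoch.** Write $v=v_k$ and $U=A-H^\star$. The measure that is averaged in (2) is $\hat P\propto e^{-\phi}P$, where

$$
\phi(A)=\frac{\|U\|^2-2\langle D,U\rangle-2\langle\Xi,U\rangle}{8v}.
$$

Two applications of Jensen's inequality give

$$
\frac{\|H^{k+1}-H^\star\|^2}{32v}\le\log\int e^{\|U\|^2/(32v)}\,d\hat P=\log\int e^{\|U\|^2/(32v)-\phi}\,dP-\log\int e^{-\phi}\,dP .
$$

Since $|2\langle D,U\rangle|\le\|U\|^2/4+4\|D\|^2$, the right side is at most

$$
\frac{\|D\|^2}{v}+\log\int\exp\Big(-\frac{\|U\|^2}{16v}+\frac{\langle\Xi,U\rangle}{4v}\Big)dP-\log\int\exp\Big(-\frac{5\|U\|^2}{32v}+\frac{\langle\Xi,U\rangle}{4v}\Big)dP .
$$

Now take expectations. By concavity of the logarithm and (1), the first logarithm has expectation at most $-F(1/(32v))$. The second logarithm is a convex function of $\Xi$, and $\mathbf E\,\Xi=0$. Its expectation is therefore at least $-F(5/(32v))$. Since $F$ is nondecreasing,

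$$
\frac{\mathbf E\|H^{k+1}-H^\star\|^2}{32v_k}\le144\,d\kappa+F\Big(\frac1{4v_k}\Big)-F\Big(\frac1{32v_k}\Big).
$$

**2) Summation.** Let $t_k=1/(32v_k)$ for all $k\ge0$. Then $1/(4v_k)=t_{k+3}$, so the increments telescope. Since $F\ge0$,

$$
\sum_{k=0}^{K-2}\big(F(t_{k+3})-F(t_k)\big)\le3F(t_{K+1}).
$$

By (8), $t_{K+1}\le\frac32\eta$. The function $F$ is concave with $F(0)=0$, so $F(\frac32\eta)\le\frac32F(\eta)$. Theorem 1 completes the proof. ∎

### B.4 Proof of Theorem 3

**Upper bound.** Choose $A$ within $1$ of the infimum that defines $R$, and let $P$ be its marginal law. Apply (5) with $Q$ equal to the law of $A$ given $H^\star$, and average over $H^\star$. This gives $\mathbf EF(\eta)\le R+1$. The claim now follows from Theorem 2.

**Lower bound.** Let $B$ be the average cost, and take $A=H^{K-1}$. This matrix is a function of the prefix-free transcript and the shared randomness. Hence $I(H^\star;A)\le B\log2$.

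The lower bound on the message length in Lemma 1, applied to the last epoch, gives

$$
B\ge\frac{1}{Tv_{K-1}}\sum_{t=1}^T\mathbf E\|G(y_t)-A\|^2 .
$$

Together with (7) and (8), this yields

$$
6\eta\,\mathbf E\|A-H^\star\|^2\le2B+288\,d\kappa .
$$

Hence $R\le C(B+d\kappa)$. ∎

### B.5 Proof of Theorem 4 (Spectral-SHIFT)

Fix an epoch $k$. Write $v=v_k$, and write $\mathcal S(\cdot)$ for the map (3) at this resolution.

**1) The noise rarely exceeds the threshold.** By (1) and the net from Section A,

$$
\Pr(\|\Xi\|_{\rm op}>s)\le9^{n+d}e^{-s^2/(8v)}\le e^{-s^2/(16v)}\qquad\text{for }s\ge\tau .
$$

Split $\Xi=\Xi'+\Xi''$, where $\Xi'=\Xi\cdot\mathbb 1\{\|\Xi\|_{\rm op}\le\tau\}$. We have $\|\Xi\|^2\le n\|\Xi\|_{\rm op}^2$. Integrating the tail gives

$$
\mathbf E\|\Xi''\|^2\le n(\tau^2+16v)\,e^{-\tau^2/(16v)}\le Cv .
$$

**2) Risk.** The squared singular values of $H^\star$ are $n\lambda_j$. Write $H^\star=H_1+H_2$, where $H_1$ collects the $r$ singular values that exceed $\tau$.

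By Weyl's inequality, $H_1+\Xi'$ has at most $r$ singular values above $\tau$. Hence $\mathcal S(H_1+\Xi')-H_1$ has rank at most $2r$. Its operator norm is at most $2\tau$, because thresholding moves a matrix by at most $\tau$ in that norm. Its Frobenius norm is therefore at most $\sqrt{8r}\,\tau$.

Since $\mathcal S$ is 1-Lipschitz,

$$
\|\mathcal S(Y^k)-H^\star\|\le\|D\|+\|\Xi''\|+2\|H_2\|+\sqrt{8r}\,\tau .
$$

Moreover, $r\tau^2+\|H_2\|^2=\sum_j\min\{n\lambda_j,\tau^2\}$. Squaring and using (1), we obtain

$$
\frac{\mathbf E\|H^{k+1}-H^\star\|^2}{v_k}\le C\Big(d\kappa+\sum_j\min\Big\{\frac{n\lambda_j}{v_k},\,n+d\Big\}\Big).
$$

**3) Summation.** Put $x_j=d\lambda_j/((n+d)\mu\varepsilon)$ and $m=K-1-k\ge1$. By (8), the $j$-th minimum is at most $12(n+d)\min\{2^{-m}x_j,1\}$.

The function $y\mapsto\log\frac{1+2y}{1+y}$ is concave and increasing on $[0,\infty)$, and it vanishes at zero. It is therefore at least $\log(3/2)\min\{y,1\}$. Substituting $y=2^{-m}x_j$ gives a telescoping sum, and

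$$
\sum_{m\ge1}\min\{2^{-m}x_j,1\}\le\frac{\log(1+x_j)}{\log(3/2)} .
$$

Sum over $j$ and apply Theorem 1. ∎

### B.6 Proof of Theorem 5 (Lower Bound)

#### B.6.1 Averaging on a Tree

Fix $\beta_0>\beta_1>\dots>\beta_J>\beta_{J+1}=0$, and put $a_j=2^j(\beta_j-\beta_{j+1})$. Take a complete binary tree of depth $J$, with $N=2^J$ leaves. For a node $u$ of depth $j$ with parent $p(u)$, define

$$
X_u=X_{p(u)}+\mathcal N\big(0,(a_j/d)I_d\big).
$$

The increments are independent, and $X_{p(\mathrm{root})}=0$.

Let $S_u$ be the mean of the leaf values below $u$, and let $S=S_{\rm root}$. Summing the variances of the increments shows the following:

- Given $X_{p(u)}$, the vector $S_u$ is Gaussian with covariance $(2^j\beta_j/d)I$.
- Given $X_u$, it is Gaussian with covariance $(2^j\beta_{j+1}/d)I$.

**Lemma 2.** *Suppose that each worker sees at most one leaf value. Let a protocol of bounded length output $\hat x$ with $\mathbf E\|\hat x-S\|^2\le\delta\le\beta_0/2$. Then its expected length $\bar B$ satisfies*

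$$
\bar B\log2\ge\frac d2\Big(\log\frac{\beta_0}{\delta}+\sum_{j=1}^J2^{j-1}\log\Big(1+\frac{\beta_j}{2\delta}\Big)\Big).
$$

*Proof.* Let $\Pi$ consist of the transcript and all random coins. Given the coins, the possible transcripts form a prefix-free set. Hence $I((X_u)_u;\Pi)\le\bar B\log2$, and all the mutual informations below are finite.

For fixed coins, the leaf values that produce a given transcript form a product set. Conditioning on $\Pi$ thus multiplies the joint density by one factor per leaf, which preserves the Markov property of the tree. In particular, given $(\Pi,X_u)$, the two subtrees below $u$ and the rest of the tree are mutually independent.

Define

$$
\rho_u=\tfrac2d\,I(S_u;\Pi\mid X_{p(u)}),\qquad \rho_u'=\tfrac2d\,I(S_u;\Pi\mid X_u).
$$

At a leaf, $\rho_u'=0$.

**1) The subtree mean is sufficient.** Let $u$ have depth $j<J$ and parent $p$. Put $\theta=1-\beta_{j+1}/\beta_j$, so that $a_j=\theta\,2^j\beta_j$. Define

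$$
W=X_u-X_p-\theta(S_u-X_p).
$$

The vector $W$ depends only on the increments at and below $u$. It is therefore independent of $X_p$ and of the leaves outside this subtree. By symmetry, $W$ has the same covariance with every leaf below $u$. This common covariance equals its covariance with $S_u$, which is $(a_j-\theta\,2^j\beta_j)I/d=0$.

All these vectors are jointly Gaussian, so $W$ is independent of $X_p$ and all the leaves together. Hence $W$ is independent of $(X_p,S_u,\Pi)$. Its covariance is $(a_j(1-\theta)/d)I$.

It follows that $I(X_u,S_u;\Pi\mid X_p)=I(S_u;\Pi\mid X_p)$. The Markov property, with and without conditioning on $\Pi$, gives $I(S_u;\Pi\mid X_u,X_p)=I(S_u;\Pi\mid X_u)$. By the chain rule,

$$
\tfrac2d\,I(X_u;\Pi\mid X_{p(u)})=\rho_u-\rho_u'. \tag{9}
$$

This identity also holds at the leaves, where $S_u=X_u$.

**2) Information passes down the tree.** Apply (6) to $X_u-(1-\theta)X_p=\theta S_u+W$, conditionally on $(\Pi,X_p)$. By (9),

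$$
a_je^{\rho_u'-\rho_u}\ge\theta^2\,2^j\beta_j\,e^{-\rho_u}+a_j(1-\theta).
$$

Dividing by $a_j$ and rearranging gives

$$
\rho_u'\ge\varphi_j(\rho_u),\qquad \varphi_j(\rho):=\log\Big(1+\frac{\beta_{j+1}}{\beta_j}(e^\rho-1)\Big). \tag{10}
$$

Let $u_0,u_1$ be the children of $u$. Apply (6) to $S_u=(S_{u_0}+S_{u_1})/2$, conditionally on $(\Pi,X_u)$. After cancelling $2^j\beta_{j+1}$, we get

$$
e^{-\rho_u'}\ge\tfrac12\big(e^{-\rho_{u_0}}+e^{-\rho_{u_1}}\big).
$$

By convexity of the exponential,

$$
\rho_u'\le\tfrac12(\rho_{u_0}+\rho_{u_1}). \tag{11}
$$

Let $\bar\rho_j$ be the mean of $\rho_u$ over the nodes of depth $j$. The function $\varphi_j$ is convex and increasing. So (10), (11) and Jensen's inequality give $\bar\rho_{j+1}\ge\varphi_j(\bar\rho_j)$. By induction,

$$
e^{\bar\rho_j}-1\ge\frac{\beta_j}{\beta_0}\big(e^{\bar\rho_0}-1\big).
$$

At the root, $\beta_0e^{-\bar\rho_0}=\mathcal P(S\mid\Pi)\le\delta$. Since $\delta\le\beta_0/2$, we conclude that

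$$
\bar\rho_0\ge\log\frac{\beta_0}\delta,\qquad \bar\rho_j\ge\log\Big(1+\frac{\beta_j}{2\delta}\Big). \tag{12}
$$

**3) The levels add up.** Apply the chain rule to the nodes in order of depth. The increment at $u$ is independent of all earlier nodes, and conditioning cannot increase entropy. So the term for $u$ is at least $I(X_u;\Pi\mid X_{p(u)})$. By (9) and (11),

$$
\frac2d\,I\big((X_u)_u;\Pi\big)\ge\sum_u(\rho_u-\rho'_u)\ge\rho_{\rm root}+\frac12\sum_{u\ne\rm root}\rho_u=\bar\rho_0+\sum_{j=1}^J2^{j-1}\bar\rho_j .
$$

Substituting (12) proves the lemma. ∎

#### B.6.2 The Hard Problems

**1) Construction.** Let $J$ be the largest positive integer with $2^J\le n$ and $\lambda_{2^J-1}>0$. If there is none, let $J=0$. Every positive $\lambda_k$ then has $k\le2^{J+1}-2$. Set

$$
\beta_0=\frac{\Delta}{18\mu},\qquad \beta_j=\frac{(1+2^{-j})\,\lambda_{2^j-1}}{36\mu^2}\quad(1\le j\le J).
$$

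This sequence is strictly decreasing, because $\Delta\ge2\lambda_1/\mu$.

Assign $\lfloor n/N\rfloor$ workers to each leaf. This uses $n'>n/2$ workers in total. A worker at leaf $u$ receives

$$
f_i(x)=\frac{\mu n}{2n'}\|x-X_u\|^2,
$$

and the remaining workers receive $f_i=0$. Each $f_i$ is convex and $2\mu$-smooth, and $f(x)=\frac\mu2\|x-S\|^2+\text{const}$. Thus Assumption 1 holds, $x^\star=S$, and

$$
\Sigma^\star=\frac{\mu^2n}{n'}\cdot\frac1N\sum_{u\text{ leaf}}(X_u-S)(X_u-S)^\top .
$$

**2) The spectrum.** Expand the leaf values in the Haar basis. The coefficients, divided by $\sqrt N$, are $S$ and the vectors $2^{-(j+1)/2}(S_{u_0}-S_{u_1})$, one for each node $u$ of depth $j-1$, for $1\le j\le J$. They are jointly Gaussian. They are uncorrelated by the symmetry that swaps two sibling subtrees, and hence they are independent.

We can therefore write them as $\sqrt{\beta_{j(k)}/d}\;Z_k$ for $k=0,\dots,N-1$. Here the $Z_k$ are independent standard Gaussian vectors, $j(0)=0$, and $j(k)=j$ for $2^{j-1}\le k<2^j$. In this notation,

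$$
S=\sqrt{\beta_0/d}\;Z_0,\qquad \Sigma^\star\preceq\frac{2\mu^2}{d}\sum_{k=1}^{N-1}\beta_{j(k)}Z_kZ_k^\top .
$$

Let $\Omega$ be the event that the matrix with rows $Z_k$ has operator norm at most $3\sqrt d$. Since $N\le d$, we have $\Pr(\Omega^c)\le e^{-d/2}$.

On $\Omega$, the $k$-th eigenvalue of $\Sigma^\star$ is at most $18\mu^2\beta_{j(k)}\le\lambda_k$ for $k<N$, and it is zero for $k\ge N$. On $\Omega$ we also have $\|S\|^2\le9\beta_0$. Therefore

$$
f(0)-f(x^\star)+\frac\mu2\|x^\star\|^2+\frac{\zeta^2}{L}\le9\mu\beta_0+\frac{\sum_k\lambda_k}{2\mu}\le\Delta .
$$

So on $\Omega$ the problem belongs to the class in the theorem.

**3) Removing the bad event.** We modify the given protocol in two ways.

- Project its output onto the ball of radius $3\sqrt{\beta_0}$. On $\Omega$ this does not increase the error.
- Abort with output $0$ if the transcript is about to exceed $Be^{d/4}$ bits.

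The new protocol has bounded length, and its expected length is at most $B+e^{-d/2}Be^{d/4}\le2B$. By Markov's inequality, the event that $\Omega$ fails or the protocol aborts has probability at most $2e^{-d/4}$.

The error is always at most $3\sqrt{\beta_0}+\|S\|$. Applying the Cauchy–Schwarz inequality on the bad event gives

$$
\mathbf E\|\hat x-S\|^2\le\frac{2\varepsilon}\mu+\frac{C\Delta}{\mu}e^{-d/8}.
$$

The hypothesis $C_0\le\Delta/\varepsilon\le e^{d/16}$ implies $\Delta e^{-d/8}\le\varepsilon/C_0$. Choose $C_0\ge\max\{C,54^2\}$. Then the mean squared error is at most $\delta:=3\varepsilon/\mu$, and

$$
\frac{\beta_0}{\delta}=\frac{\Delta}{54\varepsilon}\ge\sqrt{\Delta/\varepsilon}\ge2 .
$$

**4) Conclusion.** Lemma 2 now gives

$$
2B\log2\ge\frac d4\Big(\log\frac\Delta\varepsilon+\sum_{j=1}^J2^j\log\Big(1+\frac{\lambda_{2^j-1}}{216\,\mu\varepsilon}\Big)\Big).
$$

The $2^j$ indices $k\in[2^j-1,\,2^{j+1}-2]$ all satisfy $\lambda_k\le\lambda_{2^j-1}$, where we put $\lambda_k=0$ for $k\ge n$. For $1\le j\le J$, these ranges cover every $k$ with $\lambda_k>0$. The last sum is therefore at least

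$$
\sum_{k=1}^{n-1}\log\Big(1+\frac{\lambda_k}{216\,\mu\varepsilon}\Big)\ge\frac1{216}\sum_{k=1}^{n-1}\log\Big(1+\frac{\lambda_k}{\mu\varepsilon}\Big).
$$

This proves Theorem 5. ∎
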